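# Segmented Over-the-Air Federated Learning with Memory: Exact Convergence and the Optimal Speedup

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segmented over-the-air aggregation (SegOTA) shortens each round of wireless federated learning by sending several model segments at once. Its known convergence bound assumes similar local gradients and bounded models, and it has an error floor due to noise and interference. We add memory at the devices and at the base station, and prove a bound that needs neither assumption and has no floor. It applies to general channels, groupings, and beamformers. With $S$ segments, exact gradients, and condition number $\kappa$, the error decays exponentially on a time scale of $S+\sqrt{\kappa H}$ rounds, up to logarithms, where $H$ is an explicit interference measure. For $K$ devices in $m$ spatial clusters and $N$ antennas, a closed-form design is $\min\{N/\sqrt m,\sqrt K,\sqrt\kappa\}$ times faster than the best full-model protocol. In high dimension, no protocol improves this gain by more than logarithmic factors in $KN$.**

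## I. Introduction

In federated learning (FL) [1], devices keep their data and a server builds a common model from their updates. When the server is at a base station (BS), the uplink is often the bottleneck. Over-the-air (OTA) aggregation relieves it by letting the channel add the updates [2]. For strongly convex losses, precoding [3] and control variates [4] give an $O(1/T)$ optimality gap after $T$ rounds. Recent analyses include mobility [5] and imperfect channel knowledge [6]. These works concern full-model transmission.

Zhang, Dong, Liang, Afana, and Ahmed [7] introduced SegOTA, in which $S$ groups of devices simultaneously send different segments to a multi-antenna BS. Their main result [7, Proposition 1] is

$$
\mathbb E\|\theta_T-\theta^\star\|^2\le\sum_{t<T}(H_t+C_t)\prod_{t<s<T}G_s+\Gamma\prod_{t<T}G_t. \tag{1}
$$

Here $\Gamma$ is the initial gap, $G_t=4(1-\eta_t\lambda)^{2J}$, and $C_t=4\eta_t^2J^2S(\phi+K^2\mu)$, for $J$ local steps of size $\eta_t$. The constants $\lambda$, $\phi$, and $\mu$ describe strong convexity, gradient divergence, and sampling variance. The term $H_t$ measures noise and interference, scaled by an assumed bound on all local models. Since (1) never falls below $H_{T-1}$, it does not determine how much time segmentation saves at a prescribed accuracy.

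More is known for separate noiseless links. Segment assignment resembles permutation compression [8], and device memory removes the error floor of compression [9]. The accelerated method ADIANA [10] saves a factor $\sqrt{\min\{K,\kappa\}}$ per link [11]; see [12] for a recent comparison. That guarantee assumes independent compressors and exact reception. On a shared uplink, interference correlates the errors of different devices, and noise prevents the BS from knowing the sum of their memories.

To address these issues, we propose SegOTA with memory (M-SegOTA). The contributions are as follows.

- We replace (1) by a bound that tends to zero, under the same round length and power constraint (Theorem 1). It requires no bound on gradient divergence or model norms. With exact gradients the rate is linear and accelerated. With mini-batches, the leading term decreases as $1/(KJT)$, up to logarithms.
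- We show that the BS can learn and cancel persistent interference without losing acceleration. Different components of the interference are learned at different speeds. A momentum rule with inverse-square weights handles all these speeds at once. For clustered channels, this gives a polynomial gain over treating the interference as compression noise.
- We give closed-form beamformers and a converse for arbitrary coding and feedback (Theorem 2). Together they determine the optimal gain from segmentation on clustered Rayleigh channels (Corollary 1).

The device memory follows [9], and the momentum extends that of [10], [13]. Exact sums use computation coding [14]. The BS memory is a leaky least-mean-squares filter [15], related to Jacobian sketching [16]. The converse builds on the chain argument used in [11], [17]. Those bounds restrict the iterates to a linear span, so they do not directly cover coded transmission.

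## II. Wireless FL System Model

There are $K\ge2$ single-antenna devices and a BS with $N$ antennas. Device $k$ holds a fraction $\rho_k$ of the samples and has loss $F_k:\mathbb R^D\to\mathbb R$. The goal is to find the minimizer $\theta^\star$ of $F=\sum_k\rho_kF_k$. Let $\bar\rho=\max_k\rho_k$.

Fix the number of segments $S$, and assume that $n=D/(2S)$ is an integer. We identify $\mathbb R^D$ with $\mathbb C^{S\times n}$, so that each row is one segment. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. Round $t$ has three stages.

- *Downlink broadcast:* The BS sends its message without error.
- *Local computation:* Each device evaluates up to $J$ mini-batch gradients.
- *Uplink aggregation:* Device $k$ sends a row $s_{k,t}\in\mathbb C^{1\times n}$ with $\|s_{k,t}\|^2\le2nP_k$, as in [7]. The BS knows the channels $h_{k,t}\in\mathbb C^N$ and receives
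$$V_t=\sum_kh_{k,t}s_{k,t}+\Xi_t,$$
where $\Xi_t$ has independent $\mathcal{CN}(0,\sigma^2)$ entries.

Before transmitting, each device may send a short error-free control word, which the BS may answer. SegOTA also needs such a link, because its receiver scaling uses the norms of the local segments. All parties share random numbers. The letters $C$ and $c$ denote positive absolute constants whose values may change.

## III. Uplink Segmented Aggregation with Memory

### A. Transmit-Receive Design

Based on the channels of round $t$, the BS chooses $W_t\in\mathbb C^{N\times S}$ with unit columns and transmit weights $a_{k,t}\in\mathbb C^S$. Write

$$M_{k,t}=S\,W_t^{\mathsf H}h_{k,t}a_{k,t}^{\mathsf H}=\bar M_k+\tilde M_{k,t}.$$

The *persistent parts* $\bar M_k$ are any deterministic matrices such that, for all $k,l,t$,

$$
\operatorname{tr}\bar M_k=S,\qquad \mathbb E\operatorname{tr}\tilde M_{l,t}=0,\qquad \mathbb E\operatorname{tr}(\bar M_k^{\mathsf H}\tilde M_{l,t})=0. \tag{2}
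$$

If $\mathbb E\operatorname{tr}M_{k,t}=S$, then $\bar M_k=I$ satisfies (2). So does $\bar M_k=\mathbb EM_{k,t}$, when this mean does not depend on $t$.

The groupings and receive beamformers of [7] are special cases. For a device in group $i$ with nonzero gain, set the $i$th entry of $a_{k,t}^{\mathsf H}$ to $1/(w_{i,t}^{\mathsf H}h_{k,t})$ and the other entries to zero. A general $a_{k,t}$ sends a combination of segments in the same $n$ channel uses.

Define $K\times K$ matrices by $Q_{kl}=\operatorname{tr}(\bar M_k^{\mathsf H}\bar M_l)/S$ and $(\tilde Q_t)_{kl}=\mathbb E\operatorname{tr}(\tilde M_{k,t}^{\mathsf H}\tilde M_{l,t})/S$. With $\chi=\sup_{k,t}\mathbb E\|a_{k,t}\|^2/P_k$, put

$$
B=\Big\|\sum_k\bar M_k\bar M_k^{\mathsf H}\Big\|_{\rm op},\quad
\Omega=\sup_t\|\tilde Q_t\|_{\rm op}+2S^2\sigma^2\chi,\quad
H=\bar\rho(B+S\Omega). \tag{3}
$$

We consider designs with $H<\infty$. A symbol without its device index denotes a stack, such as $r=(r_1,\dots,r_K)$. Matrices of size $K\times K$ act on the device index, and $\|r\|_Q^2=\sum_{k,l}Q_{kl}\operatorname{tr}(r_k^{\mathsf H}r_l)$.

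### B. Training Procedure

Device $k$ stores a vector $\mathbf c_k$. The BS stores $\sum_k\mathbf c_k$ and its own vectors $\hat{\mathbf c}_1,\dots,\hat{\mathbf c}_K$. All of these start at zero.

Fix an integer $b\ge1$. There are $T'=\lfloor T/(2b)\rfloor$ iterations, each of $2b$ rounds. The parameters $\alpha,p,\varsigma,\epsilon_0$ are set in Section IV. Define

$$\tau_j=j^{-2}e^{-pj/2}/Z,\qquad j\ge1,$$

where $Z$ makes these weights sum to one. Set $z_0=\theta_0$, and $y_i=\theta_0$ for $i\le0$. Iteration $i\ge0$ proceeds as follows.

1. The BS broadcasts $x_i=\alpha z_i+(1-\alpha)\sum_{j\ge1}\tau_jy_{i+1-j}$.
2. During $b$ rounds, device $k$ averages $bJ$ mini-batch gradients of $\rho_kF_k$ at $x_i$. It obtains $g_{k,i}$ and forms $r_k=g_{k,i}-\mathbf c_k$.
3. The last of these rounds carries the coded transmission of Lemma 2. It gives device $k$ a sparse estimate $\hat r_k$ of $r_k$, and gives the BS the exact sum $\sum_k\hat r_k$.
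4. Each of the next $b$ rounds uses a fresh uniformly random $S\times S$ signed permutation matrix $U$. Device $k$ sends $a_{k,t}^{\mathsf H}Ur_k/\varrho$. Here $\varrho=2^\iota\sqrt{2\chi\epsilon_0/(nS)}$, and $\iota\ge0$ is the smallest integer for which all power constraints hold. It is found through the control link. The BS forms
$$Y=S\varrho W_t^{\mathsf H}V_t-\sum_k\bar M_kU\hat{\mathbf c}_k.$$
5. With $\operatorname{av}$ denoting the average over these $b$ rounds, the gradient estimate is $\hat g_i=\sum_k(\mathbf c_k+\hat{\mathbf c}_k)+\operatorname{av}(U^{\mathsf H}Y)$. The updates are
$$
\mathbf c_k\leftarrow\mathbf c_k+p\hat r_k,\qquad
\hat{\mathbf c}_k\leftarrow(1-p)\hat{\mathbf c}_k+\varsigma\operatorname{av}(U^{\mathsf H}\bar M_k^{\mathsf H}Y), \tag{4}
$$
$$
z_{i+1}=\frac{z_i+\alpha x_i-\alpha\hat g_i/\lambda}{1+\alpha},\qquad y_{i+1}=x_i+\alpha(z_{i+1}-z_i).
$$

The output $\theta_T$ is the projection of $z_{T'}$ onto the ball of radius $\sqrt\Gamma$ around $\theta_0$, with $\Gamma$ as below.

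## IV. M-SegOTA Analysis and Design

### A. Training Convergence Analysis

**Assumption 1.** Every $F_k$ is $L$-smooth and $\lambda$-strongly convex. We write $\kappa=L/\lambda$.

**Assumption 2.** Mini-batches are drawn independently. Their gradients are unbiased, with variance at most $\mu$ on each segment.

**Assumption 3.** The channels have known laws, are independent across rounds, and are independent of the data and noise. For some $\gamma>0$, we have $\Pr(P_k\|h_{k,t}\|^2\ge\gamma N\sigma^2)\ge1/2$ for all $k,t$.

Any deterministic sequence of nonzero channels over $T$ rounds satisfies Assumption 3. Let $\Gamma>0$ be a known number with

$$
\|\theta_0-\theta^\star\|^2\le\Gamma,\qquad \sum_k\rho_k\|\nabla F_k(\theta_0)\|^2\le L^2\Gamma. \tag{5}
$$

This condition concerns only the starting point. Define

$$\ell=(1+1/\gamma)\ln(2KS),\qquad T_0=S+\sqrt{\kappa H}.$$

The first two lemmas describe the transmissions. Their expectations are conditional on $r$ and on the earlier iterations.

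**Lemma 1** (Analog round). Let $d=r-\hat{\mathbf c}$ and $v=\|d\|_Q^2+\Omega(\|r\|^2+\epsilon_0)$. Then

$$\mathbb E[U^{\mathsf H}Y]=\sum_kd_k,\qquad \mathbb E[U^{\mathsf H}\bar M_k^{\mathsf H}Y]=(Qd)_k,\qquad \mathbb E\|Y\|^2\le v.$$

Moreover, $\mathbb E4^\iota\le1+\|r\|^2/\epsilon_0$ and $K\le\|Q\|_{\rm op}\le B$.

**Lemma 2** (Coded round). Let $D\ge CS\ell$. There are a fixed $\Lambda\in[1,CS\ell]$ and random vectors $\hat r_k$ with

$$\mathbb E\hat r=r,\qquad\mathbb E\|\hat r\|^2\le\Lambda(\|r\|^2+\epsilon_0).$$

Except with probability $e^{-c(b+D/(S\ell))}$, one uplink round gives $\hat r_k$ to device $k$ and $\sum_k\hat r_k$ to the BS. The control link carries a scale exponent $\iota$ with $\mathbb E4^\iota\le1+16\|r\|^2/\epsilon_0$, and $O(\ln(KD))$ check bits per device in each of the next $b$ rounds.

*Proof:* See Appendix A.

With $c_0$ a sufficiently small absolute constant, set

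$$
p=\frac1{12\Lambda},\quad \varsigma=\frac1{24B},\quad \alpha=\frac{c_0}{\ell T_0},\quad \delta=\frac{\alpha}{2\ln(8/p)},
$$
$$
\mu_b=\frac{\bar\rho S\mu}{bJ},\qquad \epsilon_0=\mu_b+\bar\rho\lambda^2\Gamma\delta e^{-T}.
$$

Lemma 1 gives $H\ge1$. Hence $\alpha\le1/2$, $\alpha^2\kappa\le1/2$, and $\delta\le p/4$. Also $\ln(8/p)\le C\ell$. If a scale exponent ever exceeds $C_1(T+\ln(\ell T_0))$, where $C_1$ is a large absolute constant, the BS stops and outputs $\theta_0$. Every control word therefore has $O(\ln(KDTT_0))$ bits.

The next two lemmas concern the *ideal process*, in which the coded round always delivers $\hat r$ and the BS never stops. All its second moments are finite, by induction. Let $\nabla_i=(\rho_k\nabla F_k(x_i))_k$, and set $g_i=\nabla_i=\nabla_0$ for $i<0$. Define

$$
\Sigma[X]=\sum_{i=0}^{T'-1}e^{\delta i}\,\mathbb EX_i,\qquad
\mathcal D=\Sigma\Big[\sum_{j\ge1}\tau_j\|\nabla_i-\nabla_{i-j}\|^2\Big],
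$$
$$\mathcal X=108\mathcal D+3\bar\rho L^2\Gamma+217\,\Sigma[\epsilon_0].$$

**Lemma 3** (Tracking at all speeds). Let $P$ be a fixed Hermitian matrix with $pI\preceq P\preceq I$. Suppose that $e_0=0$ and $e_{i+1}=e_i+P(g_i-e_i)+\omega_i$, where the $\omega_i$ are martingale differences. Then

$$\Sigma\big[\|g_i-e_i\|_P^2+\epsilon_0\big]\le\mathcal X+6\,\Sigma[\|\omega_i\|^2].$$

**Lemma 4** (Momentum). With $\xi_i=\hat g_i-\nabla F(x_i)$,

$$
\frac\lambda2e^{\delta T'}\mathbb E\|z_{T'}-\theta^\star\|^2+\frac{\mathcal D}{120\bar\rho L}\le2\ln(8/p)L\Gamma+\frac{\alpha^2}\lambda\Sigma[\|\xi_i\|^2].
$$

*Proof:* See Appendix B.

These lemmas yield the main result.

**Theorem 1.** Let Assumptions 1–3 and (5) hold, and let $D\ge CS\ell$. For every design satisfying (2) and all integers $T,b\ge1$, M-SegOTA satisfies

$$
\mathbb E\|\theta_T-\theta^\star\|^2\le C\ell\kappa\Gamma\,e^{-cT/(b\ell^2T_0)}
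+\frac{C\bar\rho S\mu}{\lambda^2JbT_0}\Big(1+\frac{\ell H}{\bar\rho b}\Big)
+4\Gamma T\,e^{-c(b+D/(S\ell))}. \tag{6}
$$

*Proof:* Consider first the ideal process, and let $\mathcal R=\Sigma[\|r\|^2+\epsilon_0]$. Apply Lemma 3 to the device memory, with $P=pI$ and $\omega=p(\hat r-r)$. Lemma 2 gives $p\mathcal R\le\mathcal X+6p^2\Lambda\mathcal R$, so

$$p\mathcal R\le2\mathcal X. \tag{7}$$

Next let $e=\mathbf c+\hat{\mathbf c}$, so that $g-e=d$. By (4) and Lemma 1, this vector obeys the recursion of Lemma 3 with $P=pI+\varsigma Q\preceq I$. Since $\sum_k\|\bar M_k^{\mathsf H}Y\|^2\le B\|Y\|^2$, the martingale term satisfies

$$\Sigma[\|\omega\|^2]\le2p^2\Lambda\mathcal R+2\varsigma^2B\,\Sigma[v].$$

Lemma 3 now gives $\varsigma\Sigma[\|d\|_Q^2]\le\mathcal X+p\mathcal R+\varsigma\Sigma[v]/2$. Using (7) and $\Sigma[v]=\Sigma[\|d\|_Q^2]+\Omega\mathcal R$, we obtain

$$\Sigma[v]\le(144B+48\Lambda\Omega)\mathcal X\le C\ell H\mathcal X/\bar\rho. \tag{8}$$

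The $b$ analog rounds are conditionally independent, so $\mathbb E\|\xi_i\|^2\le\mu_b+\mathbb Ev_i/b$. Insert this and (8) into Lemma 4. Because $\alpha^2\kappa\ell H\le c_0^2$, the coefficient of $\mathcal D$ on the right is at most half of that on the left. Since $\Sigma[1]\le e^{\delta T'}/\delta$, it follows that

$$
\mathbb E\|z_{T'}-\theta^\star\|^2\le C\ell\kappa\Gamma e^{-\delta T'}+\frac{C\alpha^2}{\lambda^2\delta}\Big(\mu_b+\frac{\ell H}{\bar\rho b}\epsilon_0\Big).
$$

We have $\alpha^2/\delta\le C/T_0$ and $\delta\ge c/(\ell^2T_0)$. The second summand of $\epsilon_0$ contributes at most $C\Gamma e^{-T}$. This gives the first two terms of (6).

The same inequality gives $\mathcal D\le C(\ell\bar\rho L^2\Gamma+\Sigma[\epsilon_0])$. By (7), $\mathcal R/\epsilon_0\le C\ell\kappa^2e^T/(p\delta)$. Markov's inequality for $4^\iota$ and a union bound show that the ideal process exceeds the stopping threshold with probability at most $e^{-T}$. The actual process therefore differs from it with probability at most $e^{-T}+Te^{-c(b+D/(S\ell))}$. The final projection does not increase the squared error and bounds it by $4\Gamma$. This proves (6). ∎

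With exact gradients, take $b=1$. Then the gap is at most $\epsilon\Gamma$ after

$$T=O\big(\ell^2(S+\sqrt{\kappa H})\ln(2\ell\kappa/\epsilon)\big) \tag{9}$$

rounds, provided that $D\ge CS\ell\ln(2T/\epsilon)$.

With mini-batches, take $b=\lceil c'T/(\ell^2T_0\ln T)\rceil$ for a small constant $c'$. As $T\to\infty$ with the other quantities fixed, (6) becomes

$$O\Big(\frac{\ell^2\bar\rho S\mu\ln T}{\lambda^2JT}\Big)+o(1/T).$$

For equal datasets, $\bar\rho=1/K$. At fixed $\gamma$, the leading term is then the rate of centralized SGD on all $KJT$ mini-batches, up to logarithms. It does not depend on $H$.

### B. A Limit for All Protocols

An *arbitrary protocol* has rounds of $n$ channel uses, obeys the power constraint, and uses control words of at most $\sqrt D$ bits. Each device knows its entire loss and everything the BS has received. Encoding, decoding, and computation are unrestricted.

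**Lemma 5** (Random quadratic losses). Let $m\ge2$ divide $D$, and let $0<\beta\le1/4$, $u\ge1$, and $0<\epsilon<1$. Players $j=1,\dots,m$ hold independent uniformly random orthogonal projectors $E_j$ of rank $D/m$ on $\mathbb R^D$. They send $R$ public messages in a fixed order. Each message depends on its sender's projector, the public past, and fresh noise. The past may include initial randomness independent of the projectors.

Suppose that, for each $j$, the informations $\mathrm I(E_j;\text{message}\mid\text{past})$ of its messages sum to at most $uD$. Fix a unit vector $e$, and let $x^\star=(\beta I+\sum_jE_j)^{-1}e$. If $D\ge(mRu/(\beta\epsilon))^C$, then every estimate $z$ based on the transcript satisfies

$$(m+1)\,\mathbb E\|z-x^\star\|^2\ge c\,e^{-C\sqrt\beta\min\{u,R\}}-\epsilon.$$

*Proof:* See Appendix C.

**Theorem 2.** Let $\rho_k=1/K$, where $K$ is even and $2SK$ divides $D$. Suppose that the devices form $m\ge1$ equal groups, and that in every round the channels of each group span at most $r\le N$ dimensions. Let $P_k\mathbb E\|h_{k,t}\|^2\le\bar\gamma N\sigma^2$ with $\bar\gamma\ge1$, and put $\bar\ell=\ln(2KN\bar\gamma)$. Let $\epsilon\le c(K\kappa)^{-3}$ and $D\ge(SN\bar\ell/\epsilon)^C$.

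If an arbitrary protocol attains $\mathbb E\|\theta_T-\theta^\star\|^2\le\epsilon\Gamma$ for all losses satisfying Assumption 1 and (5), then

$$T\ge\frac c{\bar\ell}\Big(S+\sqrt\kappa+\frac Sr\sqrt{\frac\kappa m}\Big)\ln\frac1\epsilon. \tag{10}$$

*Proof:* Take $\theta_0=0$. We may assume $T\le3S\sqrt\kappa\ln(1/\epsilon)$, since otherwise (10) holds. If $m=1$, split the devices into two halves, which changes only the constant.

Reveal all channels and all random choices of the protocol in advance. Split the receiver noise into $m$ independent parts of variance $\sigma^2/m$. For each group, publish its control words and its superposed signal plus one noise part. The actual observations are functions of this transcript.

A group's signal lies in $nr$ complex dimensions and has mean energy at most $2nK^2\bar\gamma N\sigma^2$. By the Gaussian entropy bound, the group reveals at most

$$nr\ln(1+2K^3N\bar\gamma)+K\sqrt D\le Cnr\bar\ell \tag{11}$$

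nats per round. The same argument applies to single devices, with $r=1$, and to two halves, with $r=N$.

For the first term of (10), let $w$ be uniform on $[-\sqrt{\Gamma/D},\sqrt{\Gamma/D}]^D$. Take $F_1=\frac\lambda2\|\theta-w\|^2$, and $F_k=\frac\lambda2\|\theta\|^2$ for $k>1$. Then $\theta^\star=w/K$. The Shannon lower bound on squared error and (11) give $\epsilon\ge cK^{-2}e^{-CT\bar\ell/S}$. Hence $T\ge cS\ln(1/\epsilon)/\bar\ell$.

If $\kappa<4m+1$, this also covers the third term. Otherwise, give every device in group $j$ the loss

$$F_k(\theta)=\tfrac{L-\lambda}2\theta^{\mathsf T}E_j\theta+\tfrac\lambda2\|\theta\|^2-\lambda\sqrt\Gamma\,e^{\mathsf T}\theta.$$

These losses satisfy Assumption 1 and (5), and $\theta^\star=\beta\sqrt\Gamma x^\star$ with $\beta=m/(\kappa-1)$. Lemma 5 applies with $R=2mT$ and $u=CTr\bar\ell/S\ge1$. It gives $2\kappa^2\epsilon\ge ce^{-C\sqrt\beta\min\{u,R\}}$, so

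$$\min\{u,R\}\ge c\sqrt{\kappa/m}\,\ln(1/\epsilon).$$

The bound on $u$ proves the third term. For the partition into two halves, the bound on $R$ proves the second term when $\kappa\ge9$. For smaller $\kappa$, the first term covers it. ∎

### C. Beamforming Design

We use a clustered channel model of the type studied in [18]. Let $\Pi_1,\dots,\Pi_m$ be mutually orthogonal projectors of rank $N/m$. Each of the $K/m$ devices in cluster $j$ has $h_{k,t}\sim\mathcal{CN}(0,\psi_km\Pi_j)$, independently across devices and rounds. The case $m=1$ is the Rayleigh model simulated in [7]. The ratios $P_k\psi_k/\sigma^2$ are assumed to lie between two fixed positive constants.

**Corollary 1.** In this model, let $\mu=0$, and let $\rho_k,K,D,\epsilon$ satisfy the conditions of Theorem 2 for the segment counts being compared. Up to powers of $\ln(KN)$, the least number of channel uses that guarantees a gap of $\epsilon\Gamma$ is

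$$D\Big(1+\frac{\sqrt{\kappa m}}N+\sqrt{\frac\kappa K}\Big)\ln\frac1\epsilon. \tag{12}$$

M-SegOTA attains it with $S=N$, $W_t=I$, and $a_{k,t}=h_{k,t}/(N\psi_k)$. With $S=1$, the least number is $D\sqrt\kappa\ln(1/\epsilon)$, up to the same factors. The optimal gain from segmentation is therefore $\min\{N/\sqrt m,\sqrt K,\sqrt\kappa\}$.

*Proof:* The stated design has $M_{k,t}=h_{k,t}h_{k,t}^{\mathsf H}/\psi_k$. Take $\bar M_k=\mathbb EM_{k,t}=m\Pi_j$, which gives $B=Km$. Independence and the Gaussian fourth moment give $\tilde Q_t=NI$. Thus $\Omega=O(N)$ and $H=m+O(N^2/K)$.

Assumption 3 holds with $\gamma=\frac12\min_kP_k\psi_k/\sigma^2$, because a gamma variable of integer shape has median at least half its mean. Multiplying (9) by $D/(2N)$ gives (12). For the converse, apply Theorem 2 to the clusters, with $r=N/m$, and to single devices, with $r=1$.

For $S=1$, choose a unit vector $w$ with $w^{\mathsf H}\Pi_jw=1/m$ for all $j$. The weights $a_{k,t}=w^{\mathsf H}h_{k,t}/\psi_k$ and $\bar M_k=1$ give $H=O(1)$. Now compare (9) with the second term of (10). ∎

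There is also a closed-form design for any static channel. Take $S=N$, $W_t=I$, $a_k=h_k/\|h_k\|^2$, and $\bar M_k=M_k$. Define the effective rank

$$r_\star=K\Big/\Big\|\sum_kh_kh_k^{\mathsf H}/\|h_k\|^2\Big\|_{\rm op}\le K.$$

For equal datasets, $H\le N^2/r_\star+2N^2/(K\gamma)$. At fixed $\gamma$, (9) gives $D(1+\sqrt{\kappa/r_\star})\ln(1/\epsilon)$ channel uses, up to logarithms. By Theorem 2, this is optimal when the channels are divided equally among $r_\star$ orthogonal lines.

## V. Performance Comparison

The table lists channel uses divided by $D\ln(1/\epsilon)$ in the setting of Corollary 1, with $N\le K$ and logarithms omitted. The ADIANA entry is its total uplink load [11] divided among $N$ spatial streams.

| Method | Channel uses |
|---|---|
| SegOTA, bound (1) | No guarantee below its floor |
| Best full-model protocol | $\sqrt\kappa$ |
| ADIANA with separately decoded messages | $(K+\sqrt{K\kappa})/N$ |
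| M-SegOTA, and the lower bound | $1+\sqrt{\kappa m}/N+\sqrt{\kappa/K}$ |

When $K,\kappa\ge N^2$, the optimal gain falls from $N$ for isotropic fading to $\sqrt N$ for $N$ narrow clusters. Our bound follows it between these extremes because persistent interference is cancelled. If we instead take $\bar M_k=I$ with the same beamformers and $m\ge2$, then $\|\tilde Q_t\|_{\rm op}\ge K$ and $H\ge N$. The guaranteed gain would then be only $\sqrt N$, even for two clusters.

The comparison has some limits. Theorem 1 concerns a modified algorithm that uses known problem constants and channel statistics. Its coded round is decoded by exhaustive search. For short training with nearly identical datasets and large $J$, the local steps of SegOTA may be faster. Theorem 2 requires $D$ to be polynomially large in the other parameters and in $1/\epsilon$. We have not optimized constants or run simulations.

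## VI. Conclusion

Memory at the devices and the BS removes the error floor of segmented OTA learning, without any assumption of similar gradients. Interference then affects only the convergence speed, through the measure $H$. For clustered Rayleigh channels, closed-form beamformers attain the optimal number of channel uses up to logarithmic factors. Whether minimizing $H$ is optimal for every channel law remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* For every fixed matrix $X$, we have $\mathbb E[U^{\mathsf H}XU]=(\operatorname{tr}X/S)I$. Moreover,

$$Y=\sum_k\bar M_kUd_k+\sum_k\tilde M_{k,t}Ur_k+S\varrho W_t^{\mathsf H}\Xi_t.$$

Together with (2), this gives both means and shows that the three terms are orthogonal in mean square. The first has second moment $\|d\|_Q^2$, and the second has second moment $\|r\|^2_{\tilde Q_t}$. By minimality of $\iota$,

$$
\mathbb E\varrho^2\le\frac{2\chi\epsilon_0}{nS}+4\sum_k\frac{\mathbb E\|a_{k,t}^{\mathsf H}Ur_k\|^2}{2nP_k}\le\frac{2\chi}{nS}(\epsilon_0+\|r\|^2).
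$$

This bounds $\mathbb E4^\iota$. It also bounds the second moment of the third term, which is $S^3n\sigma^2\mathbb E\varrho^2$.

For $a\in\mathbb C^K$, we have $a^{\mathsf H}Qa\le\|\sum_ka_k\bar M_k\|_{\rm op}^2\le B\|a\|^2$. Finally, $\mathbf 1^{\mathsf T}Q\mathbf 1\ge|\operatorname{tr}\sum_k\bar M_k|^2/S^2=K^2$. ∎

*Proof of Lemma 2:* Put

$$n'=\lfloor n/\lceil4/\gamma\rceil\rfloor,\qquad d=\lfloor n'/(448\ln K)\rfloor\ge1,\qquad M=\lceil D/d\rceil\le CS\ell.$$

Split the real coordinates into $M$ blocks of size at most $d$, and choose one block uniformly. A short block is padded with zeros.

*Quantization.* Draw a uniformly random unit beamformer $w$. Call device $k$ active if $P_k|w^{\mathsf H}h_k|^2\ge\gamma\sigma^2/2$. For fixed $h\ne0$,

$$\Pr\big(|w^{\mathsf H}h|^2\ge\|h\|^2/(2N)\big)=(1-1/(2N))^{N-1}\ge1/2.$$

Each device is therefore active with a known probability $p_k\ge1/4$. Let $v_k$ be the chosen block of $r_k/p_k$ if device $k$ is active, and zero otherwise. Then $\mathbb E\|v\|^2\le4\|r\|^2/M$.

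Let $\Delta=2^\iota\sqrt{\epsilon_0/(KdM)}$, where $\iota\ge0$ is the smallest integer with $\|v_k\|^2\le Kd\Delta^2$ for all $k$. Then $Kd\Delta^2\le\epsilon_0/M+4\|v\|^2$, which gives the bound on $\mathbb E4^\iota$. Round each entry of $v_k/\Delta$ to a neighboring integer without bias, obtaining $q_k$. Thus

$$\mathbb E\sum_k\|\Delta q_k\|^2\le\mathbb E\|v\|^2+\tfrac14Kd\,\mathbb E\Delta^2\le8(\|r\|^2+\epsilon_0)/M. \tag{13}$$

The sum $q^\star=\sum_kq_k$ lies in $\mathcal Q=\{q\in\mathbb Z^d:\|q\|_1\le2K^{3/2}d\}$. Let $\mathcal Q'$ be the corresponding set with twice the radius. Counting signs and absolute values gives $|\mathcal Q'|\le(10eK^{3/2})^d\le K^{7d}$.

*Transmission.* Draw independent uniform vectors $u_1,\dots,u_{n'}\in[0,1)^d$. For each $l$, an active device reduces $u_l^{\mathsf T}q_k$ modulo one to $[-1/2,1/2)$ and multiplies it by $2\sigma\sqrt\gamma/(w^{\mathsf H}h_k)$. It sends the result $\lceil4/\gamma\rceil$ times. Each channel use has energy at most $2P_k$.

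After beamforming, scaling, and averaging real parts, the BS has

$$o_l=u_l^{\mathsf T}q^\star+\zeta_l\pmod 1,$$

where the $\zeta_l$ are independent centered Gaussians with a common variance of at most $1/32$.

*Decoding.* Give $q$ the score $\sum_l\cos2\pi(o_l-u_l^{\mathsf T}q)$. Call $q\in\mathcal Q$ a candidate if its score exceeds that of $q+q'$ for every nonzero $q'\in\mathcal Q'$. There is at most one candidate. The event $\mathcal S$ that $q^\star$ is a candidate depends only on the pairs $(u_l,\zeta_l)$. It is therefore independent of $\Delta$ and the $q_k$.

For $q'\ne0$, the value $u_l^{\mathsf T}q'$ is uniform modulo one. Each summand of the score difference lies in $[-2,2]$ and has mean at least $e^{-\pi^2/16}>1/2$. Hoeffding's inequality gives

$$\Pr(\mathcal S^c)\le K^{7d}e^{-n'/32}\le e^{-n'/64}<1/2.$$

Fix a prime between $4K^{3/2}d$ and $16K^{3/2}d$. In each of the next $b$ rounds, all devices report the inner product of $q_k$ with a fresh common uniform vector modulo this prime. The BS accepts if a candidate exists and agrees with all $b$ summed checks. It always accepts on $\mathcal S$, and it accepts a wrong candidate with probability at most $2^{-b}e^{-n'/64}$.

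The BS announces its decision. Outside the event of a wrong acceptance, the parties therefore obtain $\hat r_k=M\Delta q_k\mathbf 1_{\mathcal S}/\Pr(\mathcal S)$, placed in the chosen block, and the sum of these vectors. They are unbiased, and (13) gives $\Lambda=16M$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

We have $1/2\le Z\le2$, $\tau_1\ge1/4$, and $\tau_j\le7\tau_{j+1}$. For $a\in[p,1]$, the inequality $a^2e^{-aj/2}\le16/(ej)^2$ gives

$$a^2(1-a)^{j-1}\le12\tau_j. \tag{14}$$

Since $\delta\le p/4$ and $e^x\le1+xe^x$,

$$
\sum_jj\tau_je^{\delta j}\le2\sum_j\frac{e^{-pj/4}}j\le2\ln\frac8p,\qquad e^\delta\le\sum_j\tau_je^{\delta j}\le1+\alpha. \tag{15}
$$

*Proof of Lemma 3:* Solving the recursion gives

$$
g_i-e_i=\sum_{j\ge1}P(I-P)^{j-1}(g_i-g_{i-j})+(I-P)^i\nabla_0-\sum_{j=1}^i(I-P)^{j-1}\omega_{i-j}.
$$

We bound $\Sigma[\|\cdot\|_P^2]$ for each of the three terms.

For the first, apply Jensen's inequality in each eigenspace of $P$ and use (14). The result is at most

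$$12\,\Sigma\Big[\sum_j\tau_j\|g_i-g_{i-j}\|^2\Big]\le36\mathcal D+72\,\Sigma[\mu_b],$$

because $\mathbb E\|g_i-\nabla_i\|^2\le\mu_b$.

For every eigenvalue $a$ of $P$, we have $e^\delta(1-a)\le1$. Hence $\sum_{i\ge0}e^{\delta i}a(1-a)^{2i}\le1$, and the second term contributes at most $\|\nabla_0\|^2\le\bar\rho L^2\Gamma$. By orthogonality of martingale differences, the third contributes at most $2\Sigma[\|\omega_i\|^2]$. Add the three bounds, multiply by three, and use $\mu_b\le\epsilon_0$. ∎

*Proof of Lemma 4:* Let $f=F-F(\theta^\star)$. Let $l_i$ be the tangent of $F$ at $x_i$, and put $\Delta_i=F-l_i\ge0$. Since $y_{i+1}=\alpha z_{i+1}+(1-\alpha)\sum_j\tau_jy_{i+1-j}$ and $L\alpha^2\le\lambda/2$, smoothness gives

$$F(y_{i+1})\le\alpha l_i(z_{i+1})+(1-\alpha)\sum_j\tau_jl_i(y_{i+1-j})+\tfrac\lambda4\|z_{i+1}-z_i\|^2.$$

The point $z_{i+1}$ minimizes the $\lambda(1+\alpha)$-strongly convex function

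$$z\mapsto\alpha\langle\hat g_i,z\rangle+\tfrac{\alpha\lambda}2\|z-x_i\|^2+\tfrac\lambda2\|z-z_i\|^2.$$

Compare its values at $z_{i+1}$ and $\theta^\star$. Then use $l_i(\theta^\star)+\frac\lambda2\|\theta^\star-x_i\|^2\le F(\theta^\star)$ and

$$-\alpha\langle\xi_i,z_{i+1}-z_i\rangle\le\tfrac{\alpha^2}\lambda\|\xi_i\|^2+\tfrac\lambda4\|z_{i+1}-z_i\|^2.$$

We obtain

$$
\begin{aligned}
f(y_{i+1})+\tfrac{\lambda(1+\alpha)}2\|z_{i+1}-\theta^\star\|^2\le{}&\tfrac\lambda2\|z_i-\theta^\star\|^2+(1-\alpha)\sum_j\tau_j(f-\Delta_i)(y_{i+1-j})\\
&+\tfrac{\alpha^2}\lambda\|\xi_i\|^2-\alpha\langle\xi_i,z_i-\theta^\star\rangle.
\end{aligned}
$$

The last term has mean zero by Lemma 1. Apply $\Sigma$ to this inequality. By (15), the distance terms telescope. For $s\ge1$, the weight of $f(y_s)$ on the right is at most $(1-\alpha)(1+\alpha)$ times its weight on the left. The terms with $s\le0$ total at most $2\ln(8/p)f(\theta_0)$. With $\mathcal B=\Sigma[\sum_j\tau_j\Delta_i(y_{i+1-j})]$, this yields

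$$\tfrac\lambda2e^{\delta T'}\mathbb E\|z_{T'}-\theta^\star\|^2+\tfrac12\mathcal B\le2\ln(8/p)L\Gamma+\tfrac{\alpha^2}\lambda\Sigma[\|\xi_i\|^2].$$

It remains to show that $\mathcal D\le60\bar\rho L\mathcal B$. Smoothness and convexity of each $F_k$ give

$$\sum_k\rho_k^2\|\nabla F_k(y)-\nabla F_k(x_i)\|^2\le2\bar\rho L\Delta_i(y).$$

Set $x_s=\theta_0$ for $s<0$. Passing through the point $y_{i-j}$,

$$\|\nabla_i-\nabla_{i-j}\|^2\le4\bar\rho L\big(\Delta_i(y_{i-j})+\Delta_{i-j}(y_{i-j})\big).$$

After weighting and summing, the first term in parentheses contributes at most $7\mathcal B$. The second vanishes for $i-j\le0$ and contributes at most $(1+\alpha)\mathcal B/\tau_1\le8\mathcal B$. ∎

## Appendix C: Proof of Lemma 5

Symbols in this appendix are local. Put $p=1/m$ and

$$\Phi(z)=z^{\mathsf T}\Big(\beta I+\sum_jE_j\Big)z-2e^{\mathsf T}z.$$

Then $\Phi(z)-\min\Phi\le(m+1)\|z-x^\star\|^2$. Since $\|x^\star\|\le1/\beta$, we may assume $\|z\|\le1/\beta$. Set

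$$\eta=\frac{c\epsilon\beta^2}{m^2R},\qquad d_0=\frac{18Ru}{\eta^3},\qquad\vartheta=\frac{\eta^3}{m(R+1)d_0^2}.$$

The hypothesis on $D$ ensures that $D\ge16/\vartheta^2$.

The likelihood of a transcript has one factor for each player. Hence the projectors remain independent given the past, and a message changes only its sender's posterior. Write $\bar E_j$ for the posterior mean, $W_j=\bar E_j-pI$, and $\mathcal J_j=\operatorname{tr}[W_j^2(\bar E_j+pI)^{-1}]$.

*1) Information controls the posterior mean.* If an observation carries information $\mathcal I$ about $E_j$, then

$$\mathbb E\|W_j\|^2\le2\,\mathbb E\mathcal J_j\le8\mathcal I/D. \tag{16}$$

To see this, realize $E_j$ as the projector onto the columns of a $D\times pD$ standard Gaussian matrix $G$. The observation depends on $G$ only through $E_j$, and rotation invariance gives $\mathbb E[GG^{\mathsf T}\mid E_j]=DE_j$. The Gaussian entropy bound for the columns of $G$ therefore gives

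$$\mathcal I\ge-\tfrac{pD}2\,\mathbb E\ln\det(m\bar E_j).$$

Now use $\operatorname{tr}(m\bar E_j)=D$ and $x-1-\ln x\ge(x-1)^2/(2(x+1))$. This gives $\mathbb E\mathcal J_j\le4\mathcal I/D$. The first inequality in (16) follows from $\bar E_j+pI\preceq2I$.

*2) Reducing posterior variances.* We add bits to the transcript, following the conditioning idea of [19]. After each message, its sender repeats the following step. If some unit vectors $a,a'$ give $X=a^{\mathsf T}(E_j-\bar E_j)a'$ a posterior variance above $\vartheta$, the sender announces whether $X>0$. The pair used is the first such pair in a fixed countable dense list. The original protocol ignores these bits.

Since $|X|\le1$, the resulting change in $\bar E_j$ has conditional mean square at least $(\mathbb E|X|)^2\ge\vartheta^2$. The posterior means form a bounded martingale, so the expected number $n_j$ of bits added by player $j$ is finite.

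Given $E_j$ and the original past, an original message of player $j$ is independent of the earlier added bits. Its conditional information therefore does not increase. By (16), $\vartheta^2n_j\le8(u+n_j/D)$, and so $n_j\le uD$. At every stage, we thus have

$$\mathbb E\mathcal J_j\le8u,\qquad\mathbb E\|W_j\|^2\le16u.$$

After each extended message, all the variances above are at most $\vartheta$. This also holds initially, since otherwise a single bit would violate (16).

*3) A triangular structure.* Let $W_{j,s}$ be the value of $W_j$ after extended message $s$. Symbols without $s$ now refer to the final transcript.

Set $V_0=\operatorname{span}(e)$. Obtain $V_s$ from $V_{s-1}$ by adding the eigenvectors of the sender's $W_{j,s}$ whose eigenvalues exceed $\eta$ in absolute value. At $s=R$, also add $z$. Let $V=V_R$, $U_0=V_0$, and $U_s=V_s\ominus V_{s-1}$. The sender of message $s$ *owns* $U_s$, and nobody owns $U_0$. Write $P_X$ for the projector onto a subspace $X$.

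We have $\mathbb E\dim V\le2+16Ru/\eta^2$, so $\Pr(\dim V>d_0)\le\eta$. When $\dim V_s\le d_0$, step 2 bounds the conditional mean of $\|P_{V_s}(W_j-W_{j,s})P_{V_s}\|^2$ by $d_0^2\vartheta$. If $j$ does not own $U_s$, then $\|P_{U_s}W_{j,s}\|_{\rm op}\le\eta$, because its posterior has not changed since its last message. Markov's inequality and a union bound give an event $\mathcal G$, of probability at least $1-2\eta$, on which

$$\|P_{U_s}W_jP_{V_s}\|_{\rm op}\le2\eta\quad\text{whenever $j$ does not own $U_s$.}$$

Work on $\mathcal G$, with operators restricted to $V$. Let $P_j$ project onto the sum of the spaces owned by $j$, and put $Q_j=I-P_j$. Let $Z_j$ consist of the blocks $(s,s')$ of $W_j$ for which $j$ does not own $U_{\max\{s,s'\}}$. Then $\|Z_j\|_{\rm op}\le\eta':=4(R+1)\eta\le p$. Define

$$A_j=(1-m\eta')(P_V\bar E_jP_V-Z_j)+\eta'I.$$

These operators satisfy

$$0\preceq A_j\preceq I,\qquad Q_jA_jQ_j=pQ_j,\qquad\|A_j-P_V\bar E_jP_V\|_{\rm op}\le2m\eta'. \tag{17}$$

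The operator $\mathsf C=\sum_jQ_jA_jP_j$ annihilates $e$ and maps $U_s$ into $V_{s-1}$. Let $\Lambda$ be the positive square root of $p\sum_jQ_j=(1-p)I+p\,ee^{\mathsf T}$. By (17),

$$\mathsf C\mathsf C^{\mathsf T}=\sum_j(Q_jA_j^2Q_j-p^2Q_j)\preceq(1-p)\Lambda^2.$$

Thus $\mathsf N=-\Lambda^{-1}\mathsf C/\sqrt{1-p}$ is a strictly triangular contraction with $\mathsf Ne=0$ and $\mathsf N^{R+1}=0$. Also,

$$\|\mathsf N\|^2\le4\sum_j\|Q_jW_j\|^2\le4\sum_j\|Q_j(\bar E_j+pI)Q_j\|_{\rm op}\mathcal J_j\le12p\sum_j\mathcal J_j.$$

Consequently, $\|\mathsf N\|^2\le192u$ on an event $\mathcal G'\subseteq\mathcal G$ of probability at least $1/4$.

*4) A lower bound on the attained loss.* For $w\in V$, sum the inequalities $(z-Q_jw)^{\mathsf T}A_j(z-Q_jw)\ge0$ over $j$ and optimize over $w$. With $\zeta=\Lambda z$, this gives

$$\sum_jz^{\mathsf T}A_jz\ge\|\Lambda z+\Lambda^{-1}\mathsf Cz\|^2=\|\zeta-\mathsf N\zeta\|^2.$$

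Let $\beta'=\beta/(1-p)$, and choose $q\in[1/2,1)$ with $(1-q)^2/q=\beta'$. Put $h=1/q-1$ and $a=h-p\beta'$, so that $\beta\le a\le2(1-q)$. Let $\zeta_0=e^{\mathsf T}\zeta=e^{\mathsf T}z$. We have $\beta\|z\|^2=\beta'(\|\zeta\|^2-p\zeta_0^2)$ and

$$\|\zeta-\mathsf N\zeta\|^2+\beta'\|\zeta\|^2=q^{-1}\|(qI-\mathsf N)\zeta\|^2+h\big(\|\zeta\|^2-\|\mathsf N\zeta\|^2\big).$$

The last difference is at least $\zeta_0^2$. By (17), on $\mathcal G$,

$$\mathbb E[\Phi(z)\mid\text{transcript}]\ge\|(qI-\mathsf N)\zeta\|^2+a\zeta_0^2-2\zeta_0-2m^2\eta'/\beta^2. \tag{18}$$

The first three terms on the right always sum to at least $-1/a$. We improve this on $\mathcal G'$.

A strictly triangular matrix satisfies $\|\mathsf N^i\|_{\rm op}^2\le\|\mathsf N\|^{2i}/i!$ [20]. Indeed, repeated Cauchy–Schwarz bounds the left side by the $i$th elementary symmetric function of the squared row norms. On $\mathcal G'$, we therefore have $\|\mathsf N^i\|_{\rm op}\le4^{-i}$ for all $i\ge i_0:=\min\{R+1,\lceil Cu\rceil\}$. The Neumann series gives

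$$\|(qI-\mathsf N)^{-1}\|_{\rm op}\le3q^{-i_0}/(1-q).$$

On $\mathcal G'$, the first three terms of (18) thus sum to at least

$$-\frac1{a+(1-q)^2q^{2i_0}/9}\ge-\frac1a+\frac{q^{2i_0}}{54}.$$

Outside $\mathcal G$, we use $\Phi\ge-1/\beta$. The choice of $\eta$ now gives

$$\mathbb E\Phi(z)\ge-1/a+q^{2i_0}/216-\epsilon/2. \tag{19}$$

*5) The optimal loss.* Let $\mathsf R=(\beta I+\sum_jE_j)^{-1}$ and $g=\mathbb E\operatorname{tr}\mathsf R/D$. By symmetry, $\mathbb E\min\Phi=-g$ and $\mathbb E\operatorname{tr}(E_1\mathsf R)=pD(1-\beta g)$.

Draw a uniform unit vector $v$ in the range of $E_1$. Put $E'=E_1-vv^{\mathsf T}$ and $\mathsf R'=(\mathsf R^{-1}-vv^{\mathsf T})^{-1}$. Given $E'$ and the other projectors, $v$ is uniform on the unit sphere of $\ker E'$. The matrix $\mathsf R'-\mathsf R$ is positive semidefinite, has rank one, and has norm at most $1/\beta$. Therefore

$$\mathbb E\,v^{\mathsf T}\mathsf R'v\le\frac{g-p(1-\beta g)}{1-p}+\frac4{\beta D}.$$

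The Sherman–Morrison formula and Jensen's inequality give

$$\beta g=1-\mathbb E\,v^{\mathsf T}\mathsf Rv\ge\big(1+\mathbb E\,v^{\mathsf T}\mathsf R'v\big)^{-1}.$$

Since $\beta g\le1$, it follows that

$$\varphi(g):=\beta'g\big(1-2p+(1+p\beta)g\big)\ge1-4/(\beta D).$$

The identity $h^2=\beta'(1+h)$ gives $\varphi(1/a)=1$. As $\varphi(g)/g$ is increasing and $a\ge\beta$, we obtain $g\ge1/a-4/(\beta^2D)\ge1/a-\epsilon/2$.

Together with (19), this yields $\mathbb E[\Phi(z)-\min\Phi]\ge q^{2i_0}/216-\epsilon$. Finally, $\ln(1/q)\le\sqrt{\beta'}\le\sqrt{2\beta}$ and $i_0\le C\min\{u,R\}$, which proves the lemma. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

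[3] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," arXiv:2009.12787.

[4] T. Gafni, K. Cohen, and Y. C. Eldar, "Federated learning from heterogeneous data via controlled Bayesian air aggregation," arXiv:2303.17413.

[5] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832.

[6] X. Ma, S. Zehtabi, Y. Zou, T. Kim, and C. G. Brinton, "Transmit coefficients and receive combining vector design for OTA-FL with imperfect CSI," arXiv:2607.16983.

[7] C. Zhang, M. Dong, B. Liang, A. Afana, and Y. Ahmed, "SegOTA: Accelerating over-the-air federated learning with segmented transmission," arXiv:2504.09745.

[8] R. Szlendak, A. Tyurin, and P. Richtárik, "Permutation compressors for provably faster distributed nonconvex optimization," *ICLR*, 2022.

[9] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

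[10] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," *ICML*, 2020.

[11] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" *NeurIPS*, 2023.

[12] L. Condat, A. Maranjyan, and P. Richtárik, "BiCoLoR: Communication-efficient optimization with bidirectional compression and local training," arXiv:2601.12400.

[13] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[14] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[15] B. Widrow and M. E. Hoff, "Adaptive switching circuits," *IRE WESCON Convention Record*, 1960.

[16] R. M. Gower, P. Richtárik, and F. Bach, "Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching," *Math. Program.*, 2021.

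[17] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[18] A. Adhikary, J. Nam, J.-Y. Ahn, and G. Caire, "Joint spatial division and multiplexing: The large-scale array regime," *IEEE Trans. Inf. Theory*, 2013.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[20] M. I. Gil', *Operator Functions and Localization of Spectra*. Springer, 2003.
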